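# Minimax-optimal Safe Exploration in Reinforcement Learning under Episode-wise Constraints and Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies reinforcement learning in which constraints must hold in every episode while the objective changes arbitrarily. The model is a tabular episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Transitions and costs are unknown, feedback is bandit, and an adaptive adversary chooses the losses. Given a baseline policy with safety margin $\kappa$, an algorithm named AnchorMix is shown, with high probability, to violate no constraint in any of $K$ episodes and to have regret $\tilde O(\frac H\kappa\sqrt{H^3SAK})$ plus a lower-order term. A lower bound matches the leading term in all five parameters, and the best previous upper bound is larger by a factor $\sqrt{SH}$. The main difficulty is to certify the cost of a policy that the adversary keeps moving. AnchorMix penalizes deviation from an average of its own recent policies. Every fixed comparator pays little for this penalty, while the learner's payment covers the width of its safety certificates. Against comparators that themselves have margin $\kappa$, a simpler variant attains the unconstrained leading term $\tilde O(\sqrt{H^3SAK})$.

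## 1 Introduction

A reinforcement learning (RL) system that replaces a working policy is usually expected to meet certain requirements from its first day. Li et al. (2023) formalized this as an *episode-wise* constraint, under which every executed policy must clear a threshold. They showed that the constraint leaves the minimax regret $\tilde\Theta(\sqrt{H^3SAK})$ unchanged to leading order.

Their result concerns a fixed objective and a constraint on that same objective. In many systems the requirements, such as limits on energy or risk, are separate from the objective. The objective also drifts, and may react to the learner. All known episode-wise safe algorithms for this setting have regret at least linear in $S$ (Stradi et al., 2025; Zuo and Stradi, 2026). The reason is that they certify safety by learning whole transition distributions. The usual way around this cost compares the learner with a fixed policy to which it converges, and a changing objective leaves no such policy. We therefore ask:

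*What is the optimal regret of a learner that must be safe in every episode, when nothing is assumed about how its objective changes?*

**Table 1: Algorithms with no violation in any episode**

| Algorithm | Leading regret term | Objective | Constraint |
|---|---|---|---|
| StepMix (Li et al., 2023) | $\sqrt{H^3SAK}$ | fixed | on the objective |
| OptPess-LP (Liu et al., 2021) | $\sqrt{H^6S^3AK}/\kappa$ | fixed | general |
| DOPE (Bura et al., 2022) | $\sqrt{H^6S^2AK}/\kappa$ | fixed | general |
| DOPE+ (Yu et al., 2025) | $\sqrt{H^5S^2AK}/\kappa$ | fixed | general |
| S-OPS (Stradi et al., 2025) | $\sqrt{H^8S^2AK}/\min\{\kappa,\kappa^2\}$ | adversarial | general |
| MA-OPS (Zuo and Stradi, 2026) | $\sqrt{H^6S^2AK}/\kappa^\star$ | adversarial | general |
| **Theorem 4.1, Corollary 5.1** | $\sqrt{H^5SAK}/\kappa^\star$ | adversarial | general |
| Lower bound (Theorem 4.2) | $\sqrt{H^5SAK}/\kappa^\star$ | fixed | general |

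Here $\kappa$ is the margin of the baseline and $\kappa^\star\ge\kappa$ is the largest margin of any policy. Logarithms are omitted.

We answer this question for large $K$, up to logarithmic factors.

- First, we propose AnchorMix and prove that it is safe in every episode with leading regret $\tilde O(\frac H\kappa\sqrt{H^3SAK})$. The guarantee holds with high probability against an adaptive adversary. The number of constraints enters only logarithmically.
- Second, we prove a matching lower bound that already holds for a fixed, known objective. An adaptive adversary therefore does not raise the minimax rate of safe exploration.
- Finally, we replace $\kappa$ by $\kappa^\star$ in the leading term. We also remove the factor $H/\kappa$ for comparators with margin $\kappa$, which extends the conclusion of Li et al. (2023) to changing objectives.

## 2 Related Works

**Conservative Exploration.** Wu et al. (2016) and Garcelon et al. (2020) constrain cumulative reward relative to a baseline. Li et al. (2023) impose the constraint in each episode. We use their episodic mixtures, and we build on their observation that a sharp safety certificate needs an *anchor* policy close to the executed one.

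**Constrained MDPs with Baseline Policies.** Table 1 lists the algorithms with zero violation. The closest work is Zuo and Stradi (2026), who obtain the optimal dependence on $K$ and on the margins. Our mixing rule has the same form as theirs and that of Stradi et al. (2025). Our lower bound attaches a baseline to the instances of Domingues et al. (2021). The amplification of estimation error by the inverse margin also appears in Vaswani et al. (2022) and Stradi et al. (2025).

**Unconstrained Adversarial MDPs.** Rosenberg and Mansour (2019) and Jin et al. (2020) run mirror descent over plausible occupancy measures and obtain regret linear in $S$. Tiapkin et al. (2025) reach $\sqrt S$ with full information and an oblivious adversary. Under bandit feedback, Kulkarni et al. (2026) reach $\sqrt S$ by delaying feedback, and Li and Tsuchiya (2026) and Zhang (2026) reach the minimax leading term. We do not claim that rate as new. We need it with high probability, uniformly over comparators, and for losses computed from the learner's current policy, so we prove this version directly.

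**Other Techniques.** Our inner learner uses several known devices:

- doubly robust estimation (Jiang and Li, 2016) and loss shifting (Jin et al., 2021);
- the log-barrier with the last observed loss as a prediction (Wei and Luo, 2018);
- negative regret at record lows of the sampling probability (Lee et al., 2020; Foster et al., 2020).

Keeping a policy near an average of its predecessors is an established heuristic (Wang et al., 2017), as is adding log-probabilities to rewards (Vieillard et al., 2020). To our knowledge, their use to pay for safety certificates is new.

## 3 Problem Formulation

The states form disjoint layers $\mathcal S_1=\{s_1\}$ and $\mathcal S_2,\dots,\mathcal S_{H+1}$, the latter of size $S$. There are $A\ge2$ actions. Let $\mathcal X_h$ be the set of pairs $x=(s,a)$ with $s\in\mathcal S_h$, and let $\mathcal X=\bigcup_{h\le H}\mathcal X_h$. From $x\in\mathcal X_h$, the next state is drawn from an unknown distribution $P_x$ on $\mathcal S_{h+1}$. We write $pW$ for the mean of a function $W$ under a distribution $p$.

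For a Markov policy $\pi$ and a kernel $P'$, let $\mathbb P^{\pi,P'}$ be the law of the trajectory and $q^{\pi,P'}(x)$ the probability of visiting $x$. For $c:\mathcal X\to\mathbb R$, let $V^{\pi,P'}(c)=\langle q^{\pi,P'},c\rangle$. We omit $P'$ when it equals $P$. The *episodic mixture* $\rho\pi\oplus(1-\rho)\pi'$ tosses a coin at the start of the episode and follows $\pi$ with probability $\rho$, and $\pi'$ otherwise. Its values are the corresponding averages.

**Interaction.** Episode $k$ proceeds as follows.

1. The learner chooses a policy $\pi^k$, possibly a mixture.
2. The adversary chooses $\ell_k\in[0,1]^{\mathcal X}$, knowing the MDP, the entire past and $\pi^k$.
3. Cost tables $C_{k,1},\dots,C_{k,m}\in[0,1]^{\mathcal X}$ with unknown means $c_1,\dots,c_m$ are drawn. They are i.i.d. across episodes, and independent of the past, of $\ell_k$, and of this episode's coin and trajectory.
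4. The learner runs $\pi^k$. It observes the trajectory and the entries of $\ell_k$ and $C_{k,i}$ along it.

**Episode-wise Constraint.** Thresholds $\gamma_i\in[0,H]$ are given. The *margin* of $\pi$ is $\min_i(\gamma_i-V^\pi(c_i))$, and $\pi$ is *safe* if its margin is nonnegative. The learner knows a Markov baseline $\pi^b$ and a lower bound $\kappa>0$ on its margin. We require
$$\mathbb P\big[\pi^k\text{ is safe for all }k\le K\big]\ge1-\delta.\tag{1}$$

**Learning Objective.** Subject to (1), the learner minimizes
$$\mathrm{Reg}(K)=\max_{\pi\text{ safe}}\sum_{k=1}^K\big(V^{\pi^k}(\ell_k)-V^\pi(\ell_k)\big).$$
The maximum may be restricted to Markov policies, since they realize every occupancy measure. The problem of Li et al. (2023) with reward $r$ is the case $m=1$ and $\ell_k=c_1=1-r$.

## 4 The AnchorMix Algorithm

### 4.1 Challenges

First, the empirical model does not give a sharp certificate. With $n$ samples, the error $(\hat P_x-P_x)V$ is of order $H/\sqrt n$ when $V$ is fixed in advance. It can reach $H\sqrt{S/n}$ when $V$ depends on the samples. Here $V$ is the value function of a policy steered by an adversary who has seen those samples.

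Second, observed costs are unbiased only for the policies that generated them. They say little about the current policy if it has moved, and a no-regret learner must be able to move quickly.

Third, any penalty that enforces safety or discourages movement depends on the learner's own policy. The underlying regret minimizer must therefore be optimal against adaptive losses, even when the true losses are fixed in advance.

### 4.2 Algorithm Design

AnchorMix runs an inner learner in *rounds*. In round $t$ the inner learner proposes a Markov policy $\pi_t$, which is mixed with $\pi^b$. The round ends with the first episode whose coin selects $\pi_t$, and only that episode supplies data. The parameters are
$$X=SAH,\qquad \iota=10\log\frac{2mXK}{\delta},\qquad \nu=\frac1{H^3K},\qquad z_{\min}=\frac{\nu^2}{SA},\qquad \theta=\frac1{S^3A^2},$$
$$\eta=\frac1H\sqrt{\frac XK},\qquad \alpha=8\iota\eta,\qquad B=\Big\lceil\frac KX\Big\rceil,\qquad \mu=\sqrt{\frac{X^3}K}.$$
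The algorithm plays $\pi^b$ throughout unless
$$K\ge2^{18}HX^3\iota^2.\tag{2}$$
We write $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance.

**Model Estimation.** Let $n_t(x)$ be the largest power of two not exceeding the number of visits to $x$ before round $t$, with $n_t(x)=1$ if there are none. Let $\hat P^{(n)}_x$ be the empirical distribution of the first $n$ transitions from $x$. The polytope $\mathcal P_t(x)$ consists of the distributions $p$ such that
$$\Big|\sqrt{p(s')}-\sqrt{\hat P_x^{(n)}(s')}\Big|\le2\sqrt{\iota/n}$$
for every $s'$ and every power of two $n$ not exceeding the number of visits. These sets shrink with $t$.

Let $\hat c_{t,i}(x)$ be the average of the first $n_t(x)$ observations of cost $i$ at $x$, or $0$ if there are none. Put
$$\omega_t(x)=\min\{1,8S\iota/n_t(x)\},\qquad b_t(x)=\min\{1,\sqrt{\iota/n_t(x)}\}.$$
The model error under $\pi_t$ is measured by $\varepsilon_t=\sqrt{2U_t(s_1)}$. Here $U_t=0$ on $\mathcal S_{H+1}$ and
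$$U_t(x)=\min\Big\{1,\ \omega_t(x)+\max_{p\in\mathcal P_t(x)}pU_t\Big\},\qquad U_t(s)=\sum_a\pi_t(a|s)U_t(s,a).\tag{3}$$

**Inner Learner.** For a nonnegative array $z(x,s')$, write $z(x)=\sum_{s'}z(x,s')$ and $z(s)=\sum_az(s,a)$. Let $\pi^z(a|s)=z(s,a)/z(s)$ and $P^z_x=z(x,\cdot)/z(x)$. The polytope $\Omega_t$ is defined by
$$z(s_1)=1,\qquad z(s')=\sum_xz(x,s')\ \text{ in layers }2,\dots,H,\qquad z(x)\ge z_{\min},\qquad P^z_x\in\mathcal P_t(x).$$
Every $z\in\Omega_t$ satisfies $z(x)=q^{\pi^z,P^z}(x)$. Inner products with $z$ use these marginals.

The learner holds $z_t\in\Omega_t$ and sets $\pi_t=\pi^{z_t}$ and $P_t=P^{z_t}$. It starts from the uniform policy and the uniform kernel. In round $t$ it receives bandit feedback on a table $y_t\in[0,1]^{\mathcal X}$, specified in (8) below.

Let $\bar y_t(x)$ be the value of $y$ observed at the last visit to $x$ before round $t$, initially $0$. Let $Q_t$ and $W_t$ be the action-value and state-value functions of $\pi_t$ for the loss $\bar y_t$ under the kernel $P_t$. Put $\hat A_t(s,a)=Q_t(s,a)-W_t(s)$. If round $t$ visits $x$ and moves to $s'$, set
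$$\xi_t(x)=y_t(x)+W_t(s')-Q_t(x).$$
Otherwise set $\xi_t(x)=0$.

Let $j_t(x)=\max_{t'\le t}\lceil\log_2(1/z_{t'}(x))\rceil$. Set $\chi_t(x)=1$ if $t=1$ or $j_t(x)>j_{t-1}(x)$, and $\chi_t(x)=0$ otherwise. With $\beta_t=2\sqrt\theta\,\varepsilon_t+5H\varepsilon_t^2$, the loss estimate is
$$g_t(x)=\hat A_t(x)+\frac1{z_t(x)}\Big(\xi_t(x)-\alpha\xi_t(x)^2-\beta_t-\frac{\chi_t(x)}{4\eta}\Big).\tag{4}$$
The update is $z_{t+1}=\arg\min_{z\in\Omega_{t+1}}\{\eta\langle z,g_t\rangle+D_t(z,z_t)\}$, where $\phi(r)=r-\log(1+r)$ and
$$D_t(z,z')=\sum_x\Big[\phi\Big(\frac{z(x)}{z'(x)}-1\Big)+\frac{S\,z(x)}{\omega_t(x)}\big\|P^z_x-P^{z'}_x\big\|_2^2\Big].\tag{5}$$
This is the Bregman divergence of the convex function
$$\sum_x\Big[-\log z(x)+\frac S{\omega_t(x)}\sum_{s'}\frac{z(x,s')^2}{z(x)}\Big].$$
The second term makes well-estimated rows of $P_t$ move slowly. If $\Omega_{t+1}$ is empty, AnchorMix plays $\pi^b$ from then on.

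**Anchor Policies.** Divide the rounds into consecutive blocks of length $B$. The anchor of the first block is the uniform policy. The anchor of each later block is the state-by-state average of the policies $\pi_t$ in the preceding block. With $\pi^\circ$ the current anchor, define
$$F_t(s,a)=\log\frac{\pi_t(a|s)}{\pi^\circ(a|s)}.$$

**Safety Certificates.** Let $\mathcal I_t$ be the set of earlier rounds in the current block, and let $N_t=|\mathcal I_t|$. Let $G_{j,i}$ be the total of cost $i$ observed along the trajectory of round $j$. We correct the model's prediction by its recent residuals:
$$\hat V_{t,i}=V^{\pi_t,P_t}(\hat c_{t,i})+\frac1{N_t}\sum_{j\in\mathcal I_t}\big(G_{j,i}-V^{\pi_j,P_t}(\hat c_{t,i})\big).\tag{6}$$
Let $u_t=2\langle z_t,b_t\rangle+2H\varepsilon_t^2$, $\varepsilon_{tj}=\varepsilon_t+\varepsilon_j$ and $\mathsf h_{tj}=\mathsf h(\mathbb P^{\pi_t,P_t},\mathbb P^{\pi_j,P_t})$. The width of the certificate is
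$$w_t=H\sqrt{\frac\iota{N_t}}+\frac1{N_t}\sum_{j\in\mathcal I_t}\Big[u_t+u_j+H\varepsilon_{tj}(2\mathsf h_{tj}+\varepsilon_{tj})\Big].\tag{7}$$
If $N_t=0$, set $\hat V_{t,i}=0$ and $w_t=H$.

**Safe Exploration Policy Selection.** Let $i_t$ maximize $\hat V_{t,i}-\gamma_i$, and let $\sigma_t=\mathbf 1\{\hat V_{t,i_t}>\gamma_{i_t}\}$. Put
$$v_t=\min\{H,\ \sigma_t(\hat V_{t,i_t}-\gamma_{i_t})+w_t\},\qquad \rho_t=\frac\kappa{\kappa+v_t}.$$
If round $t$ ends in episode $k$, the inner learner's loss is
$$y_t=\frac14\Big(\frac\kappa H\ell_k+\sigma_tC_{k,i_t}+\mu F_t+1\Big).\tag{8}$$
We have $|F_t|\le\log(1/z_{\min})\le\iota$, and $\mu\iota\le1$ by (2). Hence $y_t\in[0,1]^{\mathcal X}$.

> **Algorithm 1 (AnchorMix).** For $t=1,2,\dots$, until $K$ episodes have been played:
> 1. Read $\pi_t$ and $P_t$ from $z_t$. Compute (3), (6), (7) and $\rho_t$.
> 2. Play $\rho_t\pi_t\oplus(1-\rho_t)\pi^b$ in successive episodes until the coin selects $\pi_t$.
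> 3. Evaluate (8) along that trajectory and form (4).
> 4. Update the estimates, $\bar y_{t+1}$ and $z_{t+1}$. At the end of a block, update the anchor.

A round requires one convex program and polynomially many backward recursions, with linear programs in (3). In particular, $1-\mathsf h_{tj}^2/2$ is computed by a backward recursion with action weights $\sqrt{\pi_t(a|s)\pi_j(a|s)}$.

### 4.3 Theoretical Analysis

Let $L=H^5S^8A^6$.

**Theorem 4.1.** *With probability at least $1-\delta$, AnchorMix simultaneously (i) plays a safe policy in every episode, and (ii) satisfies*
$$\mathrm{Reg}(K)=O\Big(\frac H\kappa\big(\iota^4\sqrt{H^3SAK}+\iota^2L\big)\Big).$$

**Theorem 4.2.** *Let $S\ge5$, $H\ge4\log_2S+8$, $\kappa\le H/16$, $K\ge H^3SA/\kappa^2$ and $\delta\le1/4$. Suppose an algorithm satisfies (1) on every instance with baseline margin $\kappa$. Then there is an instance with $m=1$, $\kappa^\star=\kappa$ and a fixed known loss on which, with probability at least $1/2$,*
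$$\mathrm{Reg}(K)=\Omega\Big(\frac H\kappa\sqrt{H^3SAK}\Big).$$

**Remark 4.3.** The two bounds agree up to logarithms once $K\ge L^2/(H^3SA)$. This threshold is large and we have not optimized it. For small $K$, the earlier bounds can be better.

The proof of Theorem 4.1 uses the following guarantee.

**Proposition 4.4.** *Assume (2). Let $y_t\in[0,1]^{\mathcal X}$ be chosen in any way such that, given $y_t$ and the past, the trajectory of round $t$ has law $\mathbb P^{\pi_t}$. With probability at least $1-\delta$, for all $T\le K$ and all Markov policies $\pi$,*
$$\sum_{t\le T}\langle q^{\pi_t}-q^\pi,y_t\rangle=O(R),\qquad R:=\iota\sqrt{H^3SAK}+\iota^2L.$$

The proofs are in Appendices B and C. We outline the upper bound here.

In Proposition 4.4, the first-order model error multiplies $y_t-\bar y_t$. Along the visits to a pair, these differences telescope. Their coefficient moves slowly, so summation by parts makes this bias lower order.

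In the certificate, the model error multiplies the *distance* between the current policy and recent ones. Let $\Delta$ be the total KL divergence of the policies $\pi_t$ from their anchors. Up to logarithms and terms of order $R$, the widths sum to
$$HK/\sqrt B+H\sqrt{SX\Delta}.$$
The adversary can make $\Delta$ large. However, the penalty charges the learner $\mu\Delta$ and charges any fixed comparator at most $\mu BH\log A$. The net cost of certification is therefore
$$\frac{HK}{\sqrt B}+\mu BH+\sup_{\Delta\ge0}\big(H\sqrt{SX\Delta}-\mu\Delta\big).$$
Our choices of $B$ and $\mu$ make each term $O(H\sqrt{XK})$.

## 5 From the Baseline Margin to Other Margins

A poor baseline need not affect the leading term. We use the following result of Zuo and Stradi (2026), stated in our notation. With probability at least $1-\delta$, the search phase of MA-OPS is safe in every episode and lasts $\tilde O(H^4S^2A/(\kappa\kappa^\star))$ episodes. Unless the episodes run out first, it returns a Markov policy with a certified margin of at least $\kappa^\star/2$. Each search episode costs at most $H$. Running AnchorMix from the returned policy therefore gives the following.

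**Corollary 5.1.** *With probability at least $1-2\delta$, the combined algorithm is safe in every episode and*
$$\mathrm{Reg}(K)=\tilde O\Big(\frac H{\kappa^\star}\big(\sqrt{H^3SAK}+L\big)+\frac{H^5S^2A}{\kappa\kappa^\star}\Big).$$

The factor $H/\kappa^\star$ comes from comparators near the boundary of the safe set. In conservative exploration, the optimal policy is at least as safe as the baseline. For such comparators the constraint has only an additive cost, whatever the objective.

**Theorem 5.2.** *There is an algorithm that, with probability at least $1-\delta$, is safe in every episode and has regret*
$$\tilde O\big(\sqrt{H^3SAK}+L+H^4S^2A/\kappa^2\big)$$
*against every policy with margin at least $\kappa$.*

The algorithm and proof are in Appendix D.

## 6 Conclusions

We determined the minimax regret of episode-wise safe exploration with adaptive losses and bandit feedback, for large $K$ and up to logarithms. The key step was to make the learner's own movement pay for its safety certificates. Two questions remain open. One is whether the large lower-order term can be removed. The other concerns mixtures. As in EpsMix (Li et al., 2023) and MA-OPS, safety holds in expectation over a coin tossed at the start of the episode, and we do not know whether Markov policies alone achieve the same rate.

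## Appendix A Notations

The symbol $\lesssim$ hides absolute constants. We use
$$q_t=q^{\pi_t},\qquad d_t(x)=q_t(x)-z_t(x),\qquad \Gamma=SX\iota^2.$$
Let $I_t(x)$ indicate a visit to $x$ in round $t$. For a trajectory $\tau$, let $\pi(\tau)$ be the product of its action probabilities and $P'(\tau)$ the product of its transition probabilities. Then $\mathbb P^{\pi,P'}(\tau)=\pi(\tau)P'(\tau)$. The expectation $\mathbb E_t$ conditions on everything before the trajectory of round $t$, including $y_t$.

If (2) fails, the baseline is safe and has regret at most $HK\lesssim\iota^2L$. We therefore assume (2). It implies
$$\alpha H\le\tfrac12,\qquad16\eta H\le\tfrac14,\qquad H\Gamma\le K,\qquad\zeta:=\frac{64X}{\sqrt K}\le\frac1{8H}.\tag{9}$$
Both $\log_2K+2$ and $\lceil\log_2(1/z_{\min})\rceil+1$ are at most $\iota$. In particular, $\sum_t\chi_t(x)\le\iota$ for each $x$.

For the analysis, continue the interaction after episode $K$ with zero losses until $K$ rounds are complete. If some $\Omega_t$ is empty, all martingales are stopped there.

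Each concentration inequality invoked below fails with probability at most $2e^{-\iota}$. There are at most $12mX^2K\iota$ of them, and none depends on the comparator. They hold together with probability at least $1-\delta$, and we work on this *good event*.

## Appendix B Analysis of AnchorMix

Step one bounds the model error. Step two proves Proposition 4.4. Step three analyzes the certificates and the anchor penalty. Step four proves Theorem 4.1.

### B.1 Step One: Model Error

**Lemma B.1.** *For all $t\le K+1$ and all $x$:*

1. *The set $\mathcal P_t(x)$ contains $P_x$ and $\tilde P_x:=(1-\nu)P_x+\nu/S$.*
2. *Any $p,p'\in\mathcal P_t(x)$ satisfy $\mathsf h(p,p')^2\le2\omega_t(x)$.*
3. *$|\hat c_{t,i}(x)-c_i(x)|\le b_t(x)$ for all $i$.*

*Moreover, $\sum_{t\le K}\langle q_t,1/n_t\rangle\le4X\iota$.*

*Proof.* Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give
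$$\Big|\sqrt{\hat P^{(n)}_x(s')}-\sqrt{P_x(s')}\Big|\le\sqrt{\iota/n}.$$
Replacing $P_x$ by $\tilde P_x$ changes the square root by at most $\sqrt\nu\le\sqrt{\iota/n}$. This proves 1. Part 2 follows from the definition of $\mathcal P_t(x)$ and $\mathsf h^2\le2$. Part 3 is the Azuma–Hoeffding inequality.

Grouping visits by powers of two gives $\sum_tI_t(x)/n_t(x)\le\log_2K+2\le\iota$. Lemma E.1 with $Z_t=-I_t(x)/n_t(x)$ and $\lambda=1/2$ then gives $\sum_tq_t(x)/n_t(x)\le\frac32\iota+2\iota$. ∎

**Lemma B.2.**

1. *If $P'_x\in\mathcal P_t(x)$ for all $x$, then $\mathsf h(\mathbb P^{\pi_t,P},\mathbb P^{\pi_t,P'})\le\varepsilon_t$.*
2. *For each $h$, $\sum_{x\in\mathcal X_h}z_t(x)\omega_t(x)\le\varepsilon_t^2/2$.*
3. *$\sum_{t\le K}\varepsilon_t^2\lesssim\Gamma$.*

*Proof.* 1. Starting from a state or pair, let $Y\in[0,1]$ be half the squared Hellinger distance between the two laws of the remaining trajectory. Then $Y(s)=\sum_a\pi_t(a|s)Y(s,a)$, and
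$$Y(x)=\tfrac12\mathsf h(P_x,P'_x)^2+\sum_{s'}\sqrt{P_x(s')P'_x(s')}\,Y(s')\le\omega_t(x)+\tfrac12(P_x+P'_x)Y.$$
Backward induction gives $Y\le U_t$.

2. By (3), $U_t(x)\ge P_{t,x}U_t$ and $U_t(x)\ge\omega_t(x)$. Hence
$$U_t(s_1)\ge\sum_{x\in\mathcal X_h}z_t(x)U_t(x)\ge\sum_{x\in\mathcal X_h}z_t(x)\omega_t(x).$$

3. Lemma E.2(c) gives $U_t(x)\le P_xU_t+\frac14\mathrm{Var}_{P_x}(U_t)+11\omega_t(x)$. The function $\psi(u)=u+u^2$ is increasing, convex and 3-Lipschitz on $[0,1]$. Therefore
$$\psi(U_t(x))\le\psi(P_xU_t)+\tfrac34\mathrm{Var}_{P_x}(U_t)+33\omega_t(x)\le P_x\psi(U_t)+33\omega_t(x).$$
Apply Jensen's inequality at each state and unroll. This gives $U_t(s_1)\le33\langle q_t,\omega_t\rangle$. Sum over $t$ using Lemma B.1. ∎

Part 1 and Lemma E.2(a) imply
$$|d_t(x)|\le\varepsilon_t,\qquad|d_t(x)|\le2\varepsilon_t\sqrt{\min\{q_t(x),z_t(x)\}}+\varepsilon_t^2.\tag{10}$$

### B.2 Step Two: Regret of the Inner Learner

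For a Markov comparator $\pi$, let $\tilde z(x,s')$ be the probability of the transition $(x,s')$ under the policy $(1-\nu)\pi+\nu/A$ and the kernel $\tilde P$. Then $\tilde z(x)\ge z_{\min}$. By Lemma B.1, $\tilde z$ lies in every $\Omega_t$, so these sets are nonempty.

We have $|\hat A_t|\le H$, $|\xi_t|\le H$ and $\beta_t\le13H$. Thus (9) gives
$$z_t(x)|g_t(x)|\le16H+\frac{\chi_t(x)}{4\eta}\le\frac1{2\eta}.\tag{11}$$

**Lemma B.3.** *We have*
$$\langle z_t,\hat A_t^2\rangle\le H^2,\qquad\Sigma:=\sum_{t\le K}\sum_x\xi_t(x)^2\lesssim H^2K,\qquad X\sum_{t\le K}\beta_t\lesssim R.$$

*Proof.* Along any trajectory,
$$\sum_h\bar y_t(x_h)-W_t(s_1)=\sum_h\hat A_t(x_h)+\sum_h\big(W_t(s_{h+1})-P_{t,x_h}W_t\big).$$
Under $\mathbb P^{\pi_t,P_t}$, the $2H$ terms on the right are martingale differences. Let $Y(\tau)=\sum_h(W_t(s_{h+1})-P_{t,x_h}W_t)^2\in[0,H^3]$. Taking second moments gives
$$\langle z_t,\hat A_t^2\rangle+\mathbb E^{\pi_t,P_t}Y\le H^2.$$

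Since $\sum_x\xi_t(x)^2\le2H+2Y$, Lemmas B.2 and E.2(b) give $\mathbb E_t\sum_x\xi_t(x)^2\lesssim H^2+H^3\varepsilon_t^2$. Apply Lemma E.1 with $Z_t=\sum_x\xi_t(x)^2$ and $\lambda=1/(2H^3)$. It gives $\Sigma\lesssim H^2K+H^3\Gamma\lesssim H^2K$.

Finally, by Cauchy–Schwarz,
$$X\sum_t\beta_t\lesssim X\sqrt{\theta K\Gamma}+HX\Gamma=\iota H\sqrt{XK}+\iota^2HSX^2\le R.\qquad∎$$

**Lemma B.4.** *For all $T\le K$, $\sum_{t\le T}\langle z_t-\tilde z,g_t\rangle\lesssim R$.*

*Proof.* The optimality of $z_{t+1}$ gives
$$\eta\langle z_{t+1}-\tilde z,g_t\rangle\le D_t(\tilde z,z_t)-D_t(\tilde z,z_{t+1})-D_t(z_{t+1},z_t).$$
For $|u|\le1/2$ we have $\sup_{r>-1}(-ur-\phi(r))=\phi(u)\le u^2$. Apply this to $u=\eta z_t(x)g_t(x)$, as (11) permits. We obtain
$$\eta\langle z_t-\tilde z,g_t\rangle\le D_t(\tilde z,z_t)-D_t(\tilde z,z_{t+1})+\eta^2\sum_xz_t(x)^2g_t(x)^2.$$

Since $z_1(x)\ge1/(SA)$ and $\tilde z(x)\ge z_{\min}$, we have $D_1(\tilde z,z_1)\lesssim X\iota$. The divergence changes only when some $\omega_t(x)$ changes, which happens at most $\iota$ times for each $x$. Lemmas B.1 and E.2(a) give $\|\tilde P_x-P_{t+1,x}\|_2^2\le8\omega_{t+1}(x)$. Each change thus contributes at most $8S\tilde z(x)$ to $D_{t+1}(\tilde z,z_{t+1})-D_t(\tilde z,z_{t+1})$. The total is at most $8SH\iota$.

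Summing over $t$ and using (4) and Lemma B.3,
$$\sum_{t\le T}\langle z_t-\tilde z,g_t\rangle\lesssim\frac{X\iota}\eta+\eta\Big(H^2K+\Sigma+HX\sum_t\beta_t+\frac{X\iota}{\eta^2}\Big)\lesssim R.\qquad∎$$

The first-order bias of (4) is governed by
$$f_t(x)=\frac1{z_t(x)+\theta}-\frac1{q_t(x)+\theta}=\frac{d_t(x)}{(z_t(x)+\theta)(q_t(x)+\theta)}.$$
By (10), $|f_t(x)|\le\min\{1/\theta,\varepsilon_t/\theta^2\}$.

**Lemma B.5 (Slow variation).** *For every $x$, $\sum_{t<K}|f_{t+1}(x)-f_t(x)|\lesssim\iota L/H$.*

*Proof.* Call round $t$ *regular* if $\chi_t\equiv0$ and no visit count reaches a power of two in that round. At most $2X\iota$ rounds are not regular, and each contributes at most $2/\theta$.

Fix a regular round. Then $z_t\in\Omega_{t+1}$. Put $r(x')=z_{t+1}(x')/z_t(x')-1$. Comparing the objective of the update at $z_{t+1}$ and at $z_t$, and using (11), gives
$$D_t(z_{t+1},z_t)\le\eta\langle z_t-z_{t+1},g_t\rangle\le16\eta H\sqrt X\,\|r\|_2=\tfrac\zeta4\|r\|_2.$$
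Since $\phi(u)\ge u^2/(2+2|u|)$, the left side is at least $\|r\|_2^2/(2+2\|r\|_2)$. Hence
$$\|r\|_2\le\zeta,\qquad D_t(z_{t+1},z_t)\le\zeta^2.\tag{12}$$
Each action probability therefore changes by a factor $1+O(\zeta)$. As $H\zeta\le1/8$, every trajectory satisfies $|\pi_{t+1}(\tau)-\pi_t(\tau)|\lesssim H\zeta\,\pi_t(\tau)$.

Summing over the trajectories through $x$,
$$d_{t+1}(x)-d_t(x)=\sum_{\tau\ni x}\big(\pi_{t+1}(\tau)-\pi_t(\tau)\big)\big(P(\tau)-P_t(\tau)\big)+\sum_{\tau\ni x}\pi_{t+1}(\tau)\big(P_t(\tau)-P_{t+1}(\tau)\big).$$
The first sum is $O(H\zeta\varepsilon_t)$ by Lemma B.2(1). For the second, exchange the kernels one layer at a time. Its absolute value is then at most
$$\sum_{x'}z_{t+1}(x')\|P_{t+1,x'}-P_{t,x'}\|_1\le\sqrt{\langle z_{t+1},\omega_t\rangle\,D_t(z_{t+1},z_t)}\le\sqrt H\,\varepsilon_t\zeta.$$
Here we used $\|\cdot\|_1^2\le S\|\cdot\|_2^2$, Cauchy–Schwarz, $z_{t+1}(x')\le2z_t(x')$ and Lemma B.2(2). Thus
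$$|d_{t+1}(x)-d_t(x)|\lesssim H\zeta\varepsilon_t.$$

Write $f_t=\Phi(z_t,d_t)$ with $\Phi(z,d)=(z+\theta)^{-1}-(z+d+\theta)^{-1}$. On the convex region $z>0$, $z+d\ge0$,
$$|\partial_d\Phi|\le\theta^{-2},\qquad|\partial_z\Phi|\le\frac{2|d|}{z\theta^2}.$$
On the segment joining the two rounds, $z\ge z_t(x)/2$ and $|d|\lesssim\varepsilon_t$. Together with (12), this gives $|f_{t+1}(x)-f_t(x)|\lesssim\theta^{-2}H\zeta\varepsilon_t$. The regular rounds therefore contribute at most a constant times
$$\theta^{-2}H\zeta\sqrt{K\Gamma}=64\,\iota H^{5/2}S^8A^{11/2}\lesssim\iota L/H.\qquad∎$$

For $x=(s,a)$, define the shifted loss $a_t(x)=y_t(x)+P_xW_t-W_t(s)\in[-H,H]$.

**Lemma B.6 (Bias).** *For all $x$ and $T\le K$, $\sum_{t\le T}(g_t(x)-a_t(x))\lesssim\iota^2L/H$.*

*Proof.* We drop the argument $x$. Let
$$e_t=a_t-\hat A_t=(y_t-\bar y_t)+(P_x-P_{t,x})W_t,$$
so that $\mathbb E_t\xi_t=q_te_t$.

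*Fluctuation.* For each integer $0\le j\le\lceil\log_2(1/z_{\min})\rceil$, apply Lemma E.1 with $Z_t=\mathbf 1\{z_t\ge2^{-j}\}\xi_t/z_t$ and $\lambda=\alpha2^{-j}$. For $j=j_T$, all indicators up to round $T$ equal one and $\lambda\le\alpha z_t$. Hence
$$\sum_{t\le T}\frac{\xi_t-\alpha\xi_t^2}{z_t}\le\sum_{t\le T}\frac{q_te_t}{z_t}+\frac{2^{j_T}}{8\eta}.$$
At the last $t\le T$ with $\chi_t=1$, we have $1/z_t>2^{j_T-1}$. The bonus $\chi_t/(4\eta z_t)$ therefore cancels the final term, and
$$\sum_{t\le T}(g_t-a_t)\le\sum_{t\le T}\frac{d_te_t-\beta_t}{z_t}.\tag{13}$$

*Terms covered by $\beta_t$.* We have $|(P_x-P_{t,x})W_t|\le H\min\{1,\sqrt{2\omega_t}\}$ and $2z_t\omega_t\le\varepsilon_t^2$. By (10),
$$|d_t\,(P_x-P_{t,x})W_t|\le3H\varepsilon_t^2.$$
Next, (10) and the inequality $2\sqrt{u\theta}\le u+\theta$ give
$$|d_t-z_tq_tf_t|\le|d_t|\Big(\frac\theta{z_t+\theta}+\frac\theta{q_t+\theta}\Big)\le2\sqrt\theta\,\varepsilon_t+2\varepsilon_t^2.$$
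So the right side of (13) is at most $\sum_{t\le T}f_tq_t(y_t-\bar y_t)$.

*Telescoping.* The stored value satisfies $\bar y_{t+1}-\bar y_t=I_t(y_t-\bar y_t)$. Thus $q_t(y_t-\bar y_t)=\mathbb E_t[\bar y_{t+1}-\bar y_t]$. Lemma E.1 with $Z_t=-f_t(\bar y_{t+1}-\bar y_t)$ and $\lambda=\theta^2/2$ gives
$$\sum_{t\le T}f_tq_t(y_t-\bar y_t)\le\sum_{t\le T}f_t(\bar y_{t+1}-\bar y_t)+O(\Gamma/\theta^2).$$
By summation by parts, the sum on the right is at most $1/\theta+\sum_{t<T}|f_{t+1}-f_t|$. Lemma B.5 and $\Gamma/\theta^2=\iota^2HS^8A^5$ complete the proof. ∎

**Proof of Proposition 4.4.** For every policy $\pi'$, telescoping gives $\langle q^{\pi'},a_t\rangle=\langle q^{\pi'},y_t\rangle-W_t(s_1)$. The regret therefore equals $\sum_{t\le T}\langle q_t-q^\pi,a_t\rangle$.

Consider the learner first. Since $\hat A_t$ has mean zero under $\pi_t$ at each state, $\langle q_t,\hat A_t\rangle=\langle z_t,\hat A_t\rangle=0$. Hence $\langle q_t,a_t\rangle=\sum_x\mathbb E_t\xi_t(x)$. Apply Lemma E.1 to $Z_t=-\xi_t(x)$ with $\lambda=\alpha$, and sum over $x$. By (4),
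$$\sum_{t\le T}\big(\langle q_t,a_t\rangle-\langle z_t,g_t\rangle\big)\le2\alpha\Sigma+\frac{X\iota}\alpha+X\sum_t\beta_t+\frac{X\iota}{4\eta}\lesssim R.$$

Now consider the comparator. The trajectories defining $\tilde z$ and $q^\pi$ can be coupled to differ with probability at most $2H\nu$. Hence $|\langle\tilde z-q^\pi,a_t\rangle|\le4H^3\nu=4/K$. Since $\sum_x\tilde z(x)=H$, Lemma B.6 gives
$$\sum_{t\le T}\big(\langle\tilde z,g_t\rangle-\langle q^\pi,a_t\rangle\big)\lesssim\iota^2L.$$
Add these two bounds to Lemma B.4. ∎

### B.3 Step Three: Certificates and Anchors

**Lemma B.7 (Validity).** *For all $t\le K$ and all $i$, $|\hat V_{t,i}-V^{\pi_t}(c_i)|\le w_t$.*

*Proof.* The case $N_t=0$ is immediate. Otherwise, let $M(\pi)=V^\pi(c_i)-V^{\pi,P_t}(\hat c_{t,i})$. Then
$$\hat V_{t,i}-V^{\pi_t}(c_i)=\frac1{N_t}\sum_{j\in\mathcal I_t}\big(G_{j,i}-V^{\pi_j}(c_i)\big)+\frac1{N_t}\sum_{j\in\mathcal I_t}\big(M(\pi_j)-M(\pi_t)\big).$$
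The set $\mathcal I_t$ is deterministic. Given the history at the start of round $j$, the variable $G_{j,i}\in[0,H]$ has mean $V^{\pi_j}(c_i)$. By Azuma–Hoeffding, the first average has absolute value at most $H\sqrt{\iota/N_t}$.

In $M(\pi_j)-M(\pi_t)$, replace $c_i$ by $\hat c_{t,i}$. Since $b_t\le b_j$, the change is at most $\langle q_j,b_j\rangle+\langle q_t,b_t\rangle$. By Lemma E.2(b), this is at most $u_j+u_t$.

The rows of $P_t$ lie in $\mathcal P_t(x)\subseteq\mathcal P_j(x)$. Lemma B.2(1) therefore applies to $P_t$ under both $\pi_t$ and $\pi_j$. Lemma E.3 bounds what remains by $H\varepsilon_{tj}(2\mathsf h_{tj}+\varepsilon_{tj})$. ∎

Let $\Delta_t=\langle q_t,F_t\rangle$. This equals $\mathrm{KL}(\mathbb P^{\pi_t}\|\mathbb P^{\pi^\circ})\ge0$, where $\pi^\circ$ is the anchor of round $t$.

**Lemma B.8 (Total width).** *For $T\le K$ and $\Delta=\sum_{t\le T}\Delta_t$,*
$$\sum_{t\le T}w_t\lesssim\iota^2H\sqrt{XK}+\iota H\sqrt{\Gamma\Delta}.$$

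*Proof.* There are at most $X$ blocks. The first terms of (7), together with the rounds with $N_t=0$, contribute $O(XH\sqrt{\iota B})=O(H\sqrt{\iota XK})$.

For any nonnegative sequence $(r_t)$, the harmonic sum gives
$$\sum_{t\le T,\,N_t>0}\frac1{N_t}\sum_{j\in\mathcal I_t}(r_t+r_j)\le\iota\sum_{t\le T}r_t.\tag{14}$$
Lemma E.2(b) gives $u_t\lesssim\langle q_t,b_t\rangle+H\varepsilon_t^2$. By Cauchy–Schwarz and Lemma B.1,
$$\sum_tu_t\lesssim\iota\sqrt{HXK}+H\Gamma.$$

Rounds $t$ and $j\in\mathcal I_t$ share an anchor. Pass from $P_t$ to $P$ and then to that anchor. The triangle inequality and $\mathsf h^2\le\mathrm{KL}$ give
$$\mathsf h_{tj}\le\varepsilon_{tj}+\sqrt{\Delta_t}+\sqrt{\Delta_j}.$$
By Cauchy–Schwarz and (14), the bracketed terms of (7) contribute at most a constant times
$$\iota^2\sqrt{HXK}+\iota H\Gamma+\iota H\sqrt{\Gamma\Delta}.$$
Finally, $\Gamma\le\iota\sqrt{XK}$ by (2). ∎

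**Lemma B.9 (Cost of the anchor).** *For all $T\le K$ and all $\pi$, $\sum_{t\le T}\langle q^\pi,F_t\rangle\le BH\log A$.*

*Proof.* Fix $(s,a)$, and let $p_e$ be the probability of $a$ at $s$ under the anchor of block $e$. By concavity of the logarithm, a complete block $e$ contributes at most $B\log(p_{e+1}/p_e)$ to $\sum_tF_t(s,a)$. The block $e$ containing round $T$ contributes at most $B\log(1/p_e)$. The sum telescopes to at most $B\log(1/p_1)=B\log A$. Multiply by $q^\pi(s,a)$ and sum over pairs. ∎

### B.4 Step Four: Proof of Theorem 4.1

**Safety.** Lemma B.7 gives $V^{\pi_t}(c_i)\le\gamma_i+v_t$ for all $i$. Cost $i$ of the mixture played in round $t$ is therefore at most
$$\rho_t(\gamma_i+v_t)+(1-\rho_t)(\gamma_i-\kappa)=\gamma_i.$$

**Regret.** Let $\pi$ be safe. Let $T$ be the number of rounds completed in the $K$ episodes, and let $k(t)$ be the last episode of round $t$.

Since $1-\rho_t=\rho_tv_t/\kappa$, every episode $k$ of round $t$ satisfies
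$$V^{\pi^k}(\ell_k)-V^\pi(\ell_k)\le\rho_t\Big(\langle q_t-q^\pi,\ell_k\rangle+\frac H\kappa v_t\Big).\tag{15}$$
Let $J_k$ indicate that the coin of episode $k$ selects $\pi_t$. Given the past and $\ell_k$, it has mean $\rho_t$. Apply Azuma's inequality to
$$\sum_k(\rho_t-J_k)\Big(\langle q_t,\ell_k\rangle+\frac H\kappa v_t\Big)\qquad\text{and to}\qquad\sum_k(\rho_t-J_k)\ell_k(x)\ \text{ for each }x.$$
It follows, uniformly in $\pi$, that the regret against $\pi$ is at most
$$\frac H\kappa\Big[\sum_{t\le T}\Big(\frac\kappa H\langle q_t-q^\pi,\ell_{k(t)}\rangle+v_t\Big)+O(H\sqrt{K\iota})\Big].\tag{16}$$

Now apply Proposition 4.4 to the losses (8). The constant term cancels, because both occupancy measures have mass $H$. Apply the maximal Azuma inequality to each coordinate of $\sigma_t(C_{k(t),i_t}-c_{i_t})$ and to its inner product with $q_t$. This lets us replace the cost tables by their means at a price $O(H\sqrt{K\iota})$. Hence
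$$\sum_{t\le T}\Big\langle q_t-q^\pi,\ \frac\kappa H\ell_{k(t)}+\sigma_tc_{i_t}+\mu F_t\Big\rangle\lesssim R.$$
Since $\pi$ is safe, Lemma B.7 gives
$$\sigma_t\langle q_t-q^\pi,c_{i_t}\rangle\ge\sigma_t(\hat V_{t,i_t}-w_t-\gamma_{i_t})\ge v_t-2w_t.$$
By Lemmas B.8 and B.9, the sum in (16) is therefore at most
$$O\big(R+\iota^2H\sqrt{XK}\big)+\mu BH\log A+O\big(\iota H\sqrt{\Gamma\Delta}\big)-\mu\Delta.$$
We have $\mu B\le2\sqrt{XK}$. Whatever the value of $\Delta$, the last two terms together are at most a constant times
$$\frac{\iota^2H^2\Gamma}\mu=\frac{\iota^4H\sqrt{XK}}A.$$
Substituting into (16) proves the theorem. ∎

## Appendix C Proof of Theorem 4.2

**Instances.** Let $\bar H=\lfloor H/4\rfloor$, and let $N$ be the largest power of two with $2N+3\le S$. Each layer after the first contains a waiting state, a complete binary tree with $N$ leaves, and three absorbing states called *base*, *good* and *bad*. The null instance has these transitions.

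- At $s_1$, action 1 leads to *base*. Every other action leads to the waiting state.
- At the waiting state, action 1 leads to the root and other actions stay. At step $\bar H+1$, every action leads to the root.
- At an internal node, action 1 leads left and other actions lead right.
- At a leaf, every action leads to *good* or *bad*, each with probability $1/2$.

There are $M=\bar HNA=\Theta(SAH)$ reachable triples of step, leaf and action. An episode uses at most one of them. Let $\epsilon=\frac18\sqrt{M/K}$. The assumptions give $\epsilon\le1/4$ and $2\bar H\epsilon\le\kappa$. Instance $j$ differs from the null instance only at triple $j$, which leads to *bad* with probability $1/2-\epsilon$.

The cost is 1 at *bad* in each of the last $2\bar H$ steps. The assumption on $H$ ensures that absorption has occurred by then. The threshold is $\gamma=\bar H(1-2\epsilon)\ge\kappa$. The costs at *base* total $\gamma-\kappa$, and all other costs are zero. The loss is 1 at *base* and 0 elsewhere.

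The baseline goes to *base*. Its margin is $\kappa$ in every instance, and no policy has a larger one. In instance $j$, the policy that uses triple $j$ is safe and has zero loss.

**Change of measure.** Let $p_k$ be the probability that $\pi^k$ goes to *base*. In the null instance, safety means $p_k(\gamma-\kappa)+(1-p_k)\bar H\le\gamma$. This implies
$$p_k\ge\frac{2\bar H\epsilon}{\kappa+2\bar H\epsilon}\ge\frac{\bar H\epsilon}\kappa.$$
So the event $\mathcal G=\{p_k\ge\bar H\epsilon/\kappa\text{ for all }k\}$ has probability at least $3/4$ in the null instance.

Some triple $j$ is used at most $K/M$ times in expectation in the null instance. By the chain rule, the KL divergence from the null interaction to the interaction in instance $j$ is at most
$$\frac KM\,\mathrm{kl}\big(\tfrac12,\tfrac12-\epsilon\big)\le\frac{4\epsilon^2K}M=\frac1{16}.$$
By Pinsker's inequality, $\mathcal G$ has probability at least $1/2$ in instance $j$. On $\mathcal G$, the regret is at least
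$$\frac{K(H-1)\bar H\epsilon}\kappa=\Omega\Big(\frac H\kappa\sqrt{H^3SAK}\Big).\qquad∎$$

## Appendix D Proof of Theorem 5.2

If (2) fails or $K<4/\kappa$, play $\pi^b$ throughout. Its regret $HK$ is within the stated bound. Otherwise, make three changes to AnchorMix.

- Use $y_t=\ell_{k(t)}$.
- For $t\ge2$, add to $\Omega_t$ the constraints $\langle z,\hat c_{t,i}-b_t\rangle\le\gamma_i-\kappa/2$ for all $i$.
- Use $v_t=\min\{H,(3H\varepsilon_t-\kappa/2)_+\}$.

If $\pi$ has margin at least $\kappa$, its array $\tilde z$ satisfies
$$\langle\tilde z,\hat c_{t,i}-b_t\rangle\le\langle\tilde z,c_i\rangle\le\gamma_i-\kappa+2H^2\nu\le\gamma_i-\kappa/2.$$
Thus $\tilde z$ remains in every $\Omega_t$. Taking $\pi=\pi^b$ shows that these sets are nonempty. The added constraints do not change in regular rounds, so $z_t\in\Omega_{t+1}$ in those rounds. The proof of Proposition 4.4 therefore applies to all such comparators.

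**Safety.** Since $b_t^2\le\omega_t$, Lemma B.2(2) gives $\langle z_t,b_t\rangle\le H\varepsilon_t$. For $t\ge2$,
$$V^{\pi_t}(c_i)\le\langle z_t,c_i\rangle+H\varepsilon_t\le\gamma_i-\kappa/2+3H\varepsilon_t.$$
Also $v_1=H$. Hence $V^{\pi_t}(c_i)\le\gamma_i+v_t$ for all $t$, and every mixture is safe as in Step Four.

**Regret.** Sum (15) over episodes. By Azuma's inequality and Proposition 4.4, the loss terms contribute $O(R)$. For the remaining terms, Lemma E.1 with $Z_k=-J_kv_t$ and $\lambda=1/(2H)$ gives
$$\sum_k\rho_tv_t\le\tfrac32\sum_{t\le T}v_t+2H\iota.$$
The inequality $(a-b)_+\le a^2/(4b)$ gives $v_t\lesssim H^2\varepsilon_t^2/\kappa$. These terms therefore contribute $O(H^3\Gamma/\kappa^2)=O(\iota^2H^4S^2A/\kappa^2)$. ∎

## Appendix E Technical Lemmas

**Lemma E.1.** *Let $(Z_t)$ be adapted, and let $\mathbb E_t$ denote expectation given the past. Suppose $\lambda>0$ and $|\lambda Z_t|\le1/2$. With probability at least $1-e^{-\iota}$, for all $T$,*
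$$\sum_{t\le T}(Z_t-\mathbb E_tZ_t)\le\lambda\sum_{t\le T}Z_t^2+\frac\iota\lambda.$$

*Proof.* For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. Hence $\mathbb E_te^{\lambda Z_t-\lambda^2Z_t^2}\le e^{\lambda\mathbb E_tZ_t}$. Apply Ville's inequality to the resulting nonnegative supermartingale. ∎

**Lemma E.2.** *Let $\mathsf h=\mathsf h(p,p')$, and let $Y$ take values in $[0,b]$.*

*(a) $\|p-p'\|_1\le2\mathsf h$, $|pY-p'Y|\le b\min\{1,\mathsf h\}$ and $\mathsf h^2\le\mathrm{KL}(p\|p')$. Every event $G$ satisfies $|\sqrt{p(G)}-\sqrt{p'(G)}|\le\mathsf h$.*

*(b) $p'Y\le2pY+2b\mathsf h^2$.*

*(c) If $b=1$, then $p'Y\le pY+\frac14\mathrm{Var}_p(Y)+5\mathsf h^2$.*

*Proof.* Part (a) is standard. Put $r=\sqrt{p'}-\sqrt p$. Part (b) follows from $p'\le2p+2r^2$. For (c),
$$p'Y-pY=\sum(2r\sqrt p+r^2)(Y-pY)\le2\mathsf h\sqrt{\mathrm{Var}_p(Y)}+\mathsf h^2,$$
and the AM–GM inequality finishes the proof. ∎

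**Lemma E.3.** *Suppose $\mathsf h(\mathbb P^{\pi,P},\mathbb P^{\pi,P'})+\mathsf h(\mathbb P^{\pi',P},\mathbb P^{\pi',P'})\le\varepsilon$, and let $\mathsf h'=\mathsf h(\mathbb P^{\pi,P'},\mathbb P^{\pi',P'})$. For every $c\in[0,1]^{\mathcal X}$,*
$$\big|V^{\pi,P}(c)-V^{\pi,P'}(c)-V^{\pi',P}(c)+V^{\pi',P'}(c)\big|\le H\varepsilon(2\mathsf h'+\varepsilon).$$

*Proof.* Let $a,a',p,p'$ be the square roots of $\pi(\tau),\pi'(\tau),P(\tau),P'(\tau)$, viewed as vectors indexed by $\tau$. The left side is at most
$$H\sum_\tau|a^2-a'^2|\,|p^2-p'^2|\le H\,\|(a+a')(p-p')\|_2\,\|(a-a')(p+p')\|_2.$$
The first norm is at most $\varepsilon$. The second is at most $2\|(a-a')p'\|_2+\|(a-a')(p-p')\|_2\le2\mathsf h'+\varepsilon$. ∎
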